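# Skipping Random Instances Does Not Achieve Optimal Regret in Online PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In online principal component analysis (PCA), a learner repeatedly picks a $k$-dimensional subspace of $\mathbb R^n$ and gains the squared projection of the next unit vector. The minimax regret over $T$ rounds is of order $\sqrt{kT}$. A simple, parameter-free strategy runs ordinary PCA on a random half of the past data. Kotłowski and Warmuth (2015) conjectured that this strategy, *Follow the Skipping Leader*, has optimal regret. We disprove the conjecture. With $N=\min\{n,T\}/k$, its regret can be of order $\sqrt{kT\log N}$ for every $k$, and of order $\sqrt T\log^{3/2}N$ for $k=1$. In terms of the gain of the best direction, it is suboptimal by a factor polynomial in $n$. We also prove that skipping creates an eigengap on every sequence. For fixed $k$, this gives sublinear regret with no dependence on the dimension.

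## 1 Introduction

PCA summarizes data by the subspace that captures most of their variance. In its online version, the subspace must be chosen before the next observation arrives, and the learner competes with the best subspace in hindsight (Warmuth and Kuzmin, 2008). For unit vectors and $k\le n/2$, the minimax regret is of order $\sqrt{kT}$ and is attained by projected gradient ascent (Nie et al., 2016). The classical algorithms maintain a full eigendecomposition. This has motivated a search for methods that only compute the leading eigenvectors of a perturbed covariance matrix (Hazan et al., 2010).

With Gaussian perturbations, Kotłowski and Warmuth (2015) obtained regret $O(n^{1/4}\sqrt{kT})$. They also proposed to replace artificial noise by subsampling: skip each instance with probability $1/2$, and follow the leading subspace of the rest. For prediction with expert advice, a related dropout rule is optimal (van Erven et al., 2014). However, that rule uses independent coins for different experts, whereas skipping evaluates all candidates on the same subsample. Shared coins are known to fail for dense loss vectors. Kotłowski and Warmuth conjectured that skipping is nevertheless optimal for standard PCA, where the gain matrices have rank one. We are not aware of an earlier proof, counterexample, or dimension-free regret bound.

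This paper makes three contributions.

1. We show that the conjecture is false for every $k$ and every tie-breaking rule. For $k=1$, skipping also falls short of the $\sqrt{T\log n}$ rate and of the optimal gain-dependent rate (Section 2.3).
2. We prove an anti-concentration inequality for the eigengap of a subsampled covariance matrix (Section 2.2). It yields dimension-free regret bounds (Section 2.3).
3. We give explicit, deterministic sequences that identify two separate causes of the suboptimality (Section 3).

Section 4 covers limitations and open questions. The proofs are in Appendix C.

## 2 Theoretical Analysis

### 2.1 Problem Statement and Setup

Fix $1\le k<n$ and unit vectors $x_1,\dots,x_T\in\mathbb R^n$. Write $X_t=x_tx_t^\top$ and $S_t=\sum_{i\le t}X_i$. For a symmetric matrix $A$ with eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_n(A)$, let

$$\Phi(A)=\sum_{j\le k}\lambda_j(A)=\max\{\langle Q,A\rangle: 0\preceq Q\preceq I,\ \operatorname{tr}Q=k\}.$$

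The best gain up to time $t$ is $G_t=\Phi(S_t)$.

Let $\alpha_1,\alpha_2,\dots$ be independent and uniform on $\{0,1\}$, and set $C_t=\sum_{i\le t}\alpha_iX_i$. In round $t$, **Follow the Skipping Leader** (FSL) plays a rank-$k$ orthogonal projector $P_t$ that maximizes $\langle P,C_{t-1}\rangle$. Ties may be broken arbitrarily. Its regret is

$$R_T=G_T-\sum_{t=1}^T\mathbb E\langle P_t,X_t\rangle .$$

Redrawing all coins in every round gives the same value of $R_T$.

With $\epsilon_i=2\alpha_i-1$, we separate signal and noise by writing

$$H_t=2C_t=S_t+W_t,\qquad W_t=\sum_{i\le t}\epsilon_iX_i .$$

Since $\mathbb E\|W_t\|_F^2=t$, we have $\mathbb E\Phi(W_t)\le\sqrt{kt}$. Define the *instability* in round $t$ as

$$D_t=\Phi(C_{t-1}+X_t)-\Phi(C_{t-1})-\langle P_t,X_t\rangle\in[0,1].$$

Averaging over $\alpha_t$ gives $\mathbb E\Phi(H_t)-\mathbb E\Phi(H_{t-1})=\mathbb E\langle P_t,X_t\rangle+\mathbb ED_t$. Convexity and subadditivity give $G_T\le\mathbb E\Phi(H_T)\le G_T+\sqrt{kT}$. Hence

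$$\sum_{t=1}^T\mathbb ED_t-\sqrt{kT}\ \le\ R_T\ \le\ \sum_{t=1}^T\mathbb ED_t. \tag{1}$$

The conjectured bound $R_T=O(\sqrt{kT})$ is therefore a statement about total instability.

### 2.2 How Skipping Affects the Eigengap

The leader is stable when the eigengap $\gamma_t=\lambda_k(C_t)-\lambda_{k+1}(C_t)$ is large. Our first result limits how often it can be small.

**Theorem 2.1.** *For every sequence of unit vectors, every $t\ge1$ and every $\eta\ge1$,*

$$\mathbb E\big[\lambda_k(C_t)^2\,\mathbf 1\{\gamma_t\le\eta\}\big]\le 8\eta t\,\mathbb E\Phi(W_t)\le 8\eta t\sqrt{kt}.$$

Three features are worth noting.

- The dimension $n$ does not appear.
- Rank one matters. A nonzero rank-one matrix is never a multiple of the identity on a plane. An instance that contributes to two tied eigenvalues must therefore also add noise that separates them.
- The bound weakens when $\lambda_k(C_t)$ is small compared with $t$. Many small contributions can build up a large eigenvalue with little noise. Our counterexample exploits this.

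### 2.3 How Skipping Affects the Regret

Our main result refutes the conjecture.

**Theorem 2.2.** *There are absolute constants $c>0$ and $N_0$ such that the following hold for every tie-breaking rule. Let $N=\min\{n,T\}/k$.*

1. *If $N\ge N_0$, some sequence of unit vectors has $R_T\ge c\sqrt{kT\log N}$.*
2. *If $k=1$ and $N\ge N_0$, some sequence of unit vectors has $R_T\ge c\sqrt T\log^{3/2}N$.*
3. *If $k=1$ and $n\ge N_0$, there are sequences of unit vectors with $G_T$ arbitrarily large and $R_T\ge c\sqrt{nG_T}\,\log n$.*

The three parts address different meanings of "optimal".

- Part 1 rules out the minimax rate $\sqrt{kT}$.
- Part 2 also rules out the rate $\sqrt{T\log n}$ of matrix exponential weights.
- Part 3 concerns gain-dependent bounds. Tuned matrix exponential weights has regret $O(\sqrt{G_T\log n}+\log n)$ for $k=1$ (see Nie et al., 2016). FSL can be worse by a factor of order $\sqrt{n\log n}$.

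The regret cannot, however, be made linear in $T$ by increasing the dimension.

**Theorem 2.3.** *For all $n$, all $T\ge3$ and every sequence of unit vectors, the following hold with absolute constants.*

1. *$R_T\le13\,(kT)^{5/6}\log^{1/3}T$.*
2. *If $k=1$, then $R_T=O(T^{4/5}\log^{3/5}T)$.*
3. *If $k=1$ and $G_t\ge\beta t$ for all $t\le T$ and some $\beta>0$, then $R_T=O(\beta^{-2}\sqrt T\log T)$.*

So FSL is within a logarithm of $\sqrt T$ when the first principal component of every prefix explains a constant share of the variance. Table 1 collects the worst-case bounds.

**Table 1.** Worst-case regret for unit vectors.

| Method | Regret | Source |
|---|---|---|
| Projected gradient ascent | $O(\sqrt{kT})$ | Nie et al. (2016) |
| Gaussian perturbation | $O(n^{1/4}\sqrt{kT})$ | Kotłowski and Warmuth (2015) |
| FSL, conjectured | $O(\sqrt{kT})$ | Kotłowski and Warmuth (2015) |
| FSL, any $k$ | $\Omega(\sqrt{kT\log N})$ and $\tilde O((kT)^{5/6})$ | Theorems 2.2 and 2.3 |
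| FSL, $k=1$ | $\Omega(\sqrt T\log^{3/2}N)$ and $\tilde O(T^{4/5})$ | Theorems 2.2 and 2.3 |

## 3 Hard Sequences

### 3.1 Design

We use a known fact about mutually unbiased bases (Calderbank et al., 1997). *If $d\ge4$ is a power of $4$, then $\mathbb R^d$ has orthonormal bases $B_0,\dots,B_{d/2}$ such that $\langle a,b\rangle^2=1/d$ whenever $a$ and $b$ belong to different bases.*

Let $L$ be a positive integer and $d_*=16^L$. Let $m\ge d_*^{20}$ be a multiple of $d_*^3$. The sequence has $L$ *stages*, with parameters

$$d=4^{2L},4^{2L-1},\dots,4^{L+1}\quad\text{in this order},\qquad s=m/d^3 .$$

Each stage uses $k$ *blocks*. A block is a copy of $\mathbb R^d\oplus\mathbb R^d$ on its own, previously unused coordinates. Within a block, we call $(b,0)$ and $(0,b)$ *plain* vectors, and $(b,\pm b)/\sqrt2$ *probes*. Each step below is completed in all $k$ blocks before the next step begins.

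A stage starts with a **warm-up**: for every $b\in B_0$, present $(b,0)$ and $(0,b)$, each $d^2s$ times. Then, for $j=1,\dots,d/2$ and each $a\in B_j$, it runs one *phase* of three steps.

1. **Lift.** Present $(a,0)$ and $(0,a)$, each $s$ times.
2. **Probe.** Make $s$ sweeps through the blocks. In each sweep and each block, present $(a,a)/\sqrt2$ and then $(a,-a)/\sqrt2$.
3. **Level.** For every $b\in B_j\setminus\{a\}$, present $(b,0)$ and $(0,b)$, each $2s$ times.

After the warm-up, $S_t=(m/d)I$ on each block of the stage. Each of the $d^2/2$ phases adds $2sI$, so the stage ends at $(2m/d)I$. The next warm-up reaches $4m/d$ and thus overtakes all earlier blocks.

Taking traces shows that each block receives $4m$ vectors. The whole sequence has $4mkL$ rounds and uses at most $3kd_*$ coordinates.

### 3.2 Results

**Proposition 3.1.** *There are absolute constants $c_1>0$ and $L_0$ such that, for $L\ge L_0$, every probe round $t$ of a stage with parameters $(d,s)$ satisfies*

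$$\mathbb ED_t\ge\frac{c_1}{\sqrt{ds}},\qquad\text{and}\qquad \mathbb ED_t\ge\frac{c_1L}{\sqrt{ds}}\quad\text{if }k=1 .$$

A stage contains $kd^2s$ probes. Its total expected instability is therefore at least $c_1k\sqrt m$, and at least $c_1L\sqrt m$ if $k=1$. Two effects are at work.

First, the bound for a stage does not depend on $d$. Each stage costs order $\sqrt{k\cdot(\text{its length})}$, and earlier stages do not stabilize later ones. Using $L$ stages gains a factor $\sqrt L$.

Second, the noise on the probed plane is almost diagonal. Its diagonal entries have size $\sqrt{ds}$, but its off-diagonal entry has size only $\sqrt s$. Between these scales, the gap is of order $r$ with probability of order $r/\sqrt{ds}$, and a probe then costs order $1/r$. For $k=1$, all dyadic scales of $r$ contribute equally, which gives the further factor $L$.

## 4 Discussion

Subsampling alone makes the leading subspace a no-regret strategy, uniformly over the dimension. It does not make it optimal, because the data determine both the size and the shape of the perturbation.

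**Limitations.** Theorem 2.2 settles the conjecture, but we do not determine the exact worst-case regret of FSL. A polynomial gap in $T$ remains between our lower and upper bounds, and the dependence on $k$ in Theorem 2.3 is probably loose. The constant $N_0$ is very large, so the lower bounds say little about data sets of moderate size. We only treat the skipping probability $1/2$ of the conjecture.

**Relation to Dropout.** With independent dropout, every expert has its own source of noise, which grows with that expert's own past losses (van Erven et al., 2014). Under skipping, a direction can collect gain from many instances that barely overlap with it. In our construction, a vector from another basis adds $1/d$ to the gain of $a$, but only $1/d^2$ to its noise variance. This mismatch produces the factor $\sqrt n$ in part 3 of Theorem 2.2.

**Outlook.** The natural remaining question is whether FSL has regret $\sqrt{kT}$ up to logarithmic factors. Theorem 2.1 counts every small gap, whether or not the next instance overlaps with the eigenvectors involved. A version weighted by that overlap would improve the upper bounds.

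## A Notation

| Symbol | Meaning |
|---|---|
| $S_t$, $C_t$ | Full and subsampled sums of the instance matrices |
| $W_t$, $H_t$ | Skipping noise, and $H_t=S_t+W_t=2C_t$ |
| $\Phi$, $G_t$ | Sum of the top $k$ eigenvalues, and $\Phi(S_t)$ |
| $D_t$, $\gamma_t$ | Instability in round $t$, and eigengap of $C_t$ |
| $L$, $d_*$, $m$ | Number of stages, $16^L$, and the common value of $d^3s$ |
| $\Pi_V$ | Orthogonal projector onto $V$ |
| $\langle A,B\rangle$ | $\operatorname{tr}(AB)$ for symmetric matrices |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm, and Frobenius norm |

## B Extended Related Work

Perturbed-leader methods (Kalai and Vempala, 2005) with additive noise were applied to eigenvector problems by Dwork et al. (2014), Garber et al. (2015), and Kotłowski and Warmuth (2015). Their regret bounds depend polynomially on the dimension. For $k=1$, Allen-Zhu and Li (2017) and Carmon et al. (2019) obtain near-optimal regret without full eigendecompositions by sketching a regularized leader. These algorithms differ from FSL, and their analyses do not address the conjecture.

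For finitely many actions, following the leader on a shared subsample is known as sampled fictitious play. Li and Tewari (2018) prove that it is Hannan consistent. Kotłowski and Warmuth (2015) attribute to Neu and Lugosi an example with dense loss vectors in which skipping has regret linear in the dimension. They note that it lifts to the matrix setting, and base their conjecture on the difference between losses and rank-one gains.

The decomposition (1) is the standard potential argument for perturbed leaders (see Abernethy et al., 2014). That work also bounds the trace of a smoothed Hessian by Gaussian integration by parts. Our proof of Theorem 2.1 uses a coin-flipping analogue of this step. That independent rank-one noise discourages double eigenvalues is familiar from random Schrödinger operators (Minami, 1996), where the noise is assumed to have a bounded density.

## C Proofs of the Main Results

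### C.1 Proof of Theorem 2.1

Consider triples $(\Pi,V,Y)$ in which

- $\Pi$ is an orthogonal projector of rank $k-1$,
- $V$ is a plane orthogonal to the range of $\Pi$, and
- $Y$ is symmetric, traceless and supported on $V$, with $\|Y\|\le1/2$.

The matrix $Q=\Pi+\Pi_V/2+Y$ satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q=k$. Define

$$\Psi(A)=\max_{(\Pi,V,Y)}\ \langle Q,A\rangle-\eta\|Y\|_F^2 .$$

Write $C=C_t$, $\gamma=\gamma_t$ and $\lambda_j=\lambda_j(C)$. If $Y$ has eigenvalues $\pm y$ on $V$ with $y\ge0$, von Neumann's trace inequality bounds the objective at $C$ by

$$\sum_{j<k}\lambda_j+\frac{\lambda_k+\lambda_{k+1}}2+y\gamma-2\eta y^2 .$$

Equality holds when $Q$ is aligned with the ordered eigenvectors of $C$. Fix such a maximizer, so that $V$ is spanned by eigenvectors for $\lambda_k$ and $\lambda_{k+1}$. Let $A^\circ$ denote the traceless part of the compression of $A$ to $V$. If $\gamma\le\eta$, then $y=\gamma/(4\eta)\le1/4$ and $Y=C^\circ/(2\eta)$.

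Flipping coin $i$ turns $C$ into $C-\epsilon_iX_i$. We claim that

$$\Psi(C-\epsilon_iX_i)\ge\Psi(C)-\epsilon_i\langle Q,X_i\rangle+\mathbf 1\{\gamma\le\eta\}\frac{\|\Pi_Vx_i\|^4}{8\eta}. \tag{2}$$

If $\gamma>\eta$, use the same triple. Otherwise, replace $Y$ by $Y+E$ with $E=-\epsilon_iX_i^\circ/(2\eta)$. The eigenvalues of $X_i^\circ$ are $\pm\|\Pi_Vx_i\|^2/2$, so $\|E\|\le1/4$ and the new triple is feasible. The replacement raises the objective at $C-\epsilon_iX_i$ by

$$\langle E,C^\circ-\epsilon_iX_i^\circ\rangle-2\eta\langle Y,E\rangle-\eta\|E\|_F^2=\frac{\|X_i^\circ\|_F^2}{4\eta}=\frac{\|\Pi_Vx_i\|^4}{8\eta}.$$

This proves (2).

The matrices $C-\epsilon_iX_i$ and $C$ have the same law. Taking expectations in (2) and summing over $i\le t$ gives

$$\mathbb E\Big[\mathbf 1\{\gamma\le\eta\}\sum_{i\le t}\|\Pi_Vx_i\|^4\Big]\le8\eta\,\mathbb E\langle Q,W_t\rangle\le8\eta\,\mathbb E\Phi(W_t).$$

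Finally, $\sum_i\|\Pi_Vx_i\|^2\ge\langle\Pi_V,C\rangle\ge\lambda_k$. By Cauchy–Schwarz, $\sum_i\|\Pi_Vx_i\|^4\ge\lambda_k^2/t$. ∎

### C.2 Proof of Proposition 3.1

We start with a pointwise bound on the instability.

**Lemma C.1.** *Let $u_1,u_2$ be unit eigenvectors of $C_{t-1}$ with $P_tu_1=u_1$ and $P_tu_2=0$. Let $g\ge0$ be the difference of their eigenvalues, and let $w_j=\langle u_j,x_t\rangle^2$. Then $D_t\ge w_1w_2/(g+1)$.*

*Proof.* In the range of $P_t$, replace $u_1$ by the unit vector in $\operatorname{span}(u_1,u_2)$ that is best for $C_{t-1}+X_t$. This shows $D_t\ge\delta$, where $w_1+\delta$ is the top eigenvalue of

$$\begin{pmatrix}w_1&\sqrt{w_1w_2}\\ \sqrt{w_1w_2}&w_2-g\end{pmatrix}.$$

We have $\delta\ge0$ and $w_1+\delta\le w_1+w_2\le1$. The characteristic equation gives $w_1w_2=\delta(\delta+w_1-w_2+g)\le\delta(1+g)$. ∎

Fix a probe round $t$ in the phase of a vector $a$, and abbreviate $H=H_{t-1}$, $S=S_{t-1}$ and $W=W_{t-1}$. These matrices are block diagonal, and different blocks use independent coins.

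Put $\omega=m^{3/5}$. Since $s\ge m^{17/20}$, we may choose $L_0$ so large that

$$4\omega/s\le0.1,\qquad 1+8\omega^2/s\le\sqrt s. \tag{3}$$

Call a block of any stage *tame* if $W$ has operator norm at most $\omega$ on it. A block receives at most $4m$ vectors. Markov's inequality for the squared Frobenius norm therefore gives

$$\Pr(\text{a given block is not tame})\le4m/\omega^2\le4d_*^{-4}. \tag{4}$$

#### Noise on the Probed Plane

Consider any block of the current stage, and let $V$ be its plane with basis $(a,0),(0,a)$. In this basis, the compression of $W$ to $V$ is

$$\operatorname{diag}(\xi_1,\xi_2)+Z .$$

Here $\xi_1$ is the sum of $\epsilon_i\langle a,b\rangle^2$ over the earlier rounds $i$ that present a plain vector $(b,0)$ in this block. The variable $\xi_2$ is the analogous sum for $(0,b)$, and $Z$ collects the earlier probes. The three are independent.

Both $\xi_j$ have the same variance $\sigma^2=\sum\langle a,b\rangle^4$, which is also the same in all current blocks. Between $m$ and $2m$ of its terms come from bases not containing $a$, and each equals $d^{-2}$. The lower count is due to the warm-up. At most $2ds$ terms have $b=a$, and the remaining terms vanish.

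Among the probes, at most $2s$ have $b=a$, and at most $d^2s$ come from other bases. Since $m/d^2=ds$, we obtain

$$ds\le\sigma^2\le4ds,\qquad\mathbb E\|Z\|_F^2\le3s. \tag{5}$$

#### Spectrum of a Tame Block

Let $\ell I$ be the value of $S$ on the current blocks at the start of the phase. Let $h$ be $s$ plus the number of completed sweeps, and put $\theta=\ell+h$. On each current block,

$$S=\ell I+h\Pi_V+O,$$

where $O$ comes from the unfinished sweep, is supported on $V$, and has $\|O\|\le1$. On blocks of earlier stages, $S\preceq\ell I$.

Suppose a current block is tame, and let $F=W+O$ on that block, so that $\|F\|\le2\omega$. By Weyl's inequality, the top two eigenvalues of $H$ on the block have the form $\theta+\nu$ with $|\nu|\le2\omega$. All others are at most $\ell+2\omega<\theta-2\omega$.

Let $u=v+v^\perp$ be a unit eigenvector for such an eigenvalue $\theta+\nu$, with $v\in V$ and $v^\perp\perp V$. The eigenvalue equation splits into

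$$(h+\nu)v^\perp=(I-\Pi_V)Fu,\qquad \nu v=\Pi_VFv+\Pi_VFv^\perp .$$

The first equation gives $\|v^\perp\|\le4\omega/s$. Inserting this into the second and using (3) yields

$$\|v\|^2\ge0.99,\qquad\big\|(\operatorname{diag}(\xi_1,\xi_2)-\nu I)v\big\|\le\|Z\|+\sqrt s. \tag{6}$$

We draw two conclusions for tame blocks of the current stage.

**(a)** *If $|\xi_1|,|\xi_2|,\|Z\|\le20\sigma$, both top eigenvalues lie in $[\theta-42\sigma,\theta+42\sigma]$.*

Indeed, (6) and $\sqrt s\le\sigma$ give $|\nu|\le20\sigma+21\sigma/0.99$.

**(b)** *Suppose $\|Z\|\le3\sqrt s$ and $\Delta:=\xi_1-\xi_2\ge80\sqrt s$. Then the top two eigenvalues $\mu_1\ge\mu_2$ and their orthonormal eigenvectors $u_1,u_2$ satisfy*

$$|\mu_j-\theta-\xi_j|\le8\sqrt s,\qquad\big\langle u_j,(a,\pm a)/\sqrt2\big\rangle^2\ge0.4\qquad(j=1,2).$$

To see this, take either eigenvector. One coordinate of its component $v$ has $|v_j|\ge0.7$, so (6) gives $|\xi_j-\nu|\le8\sqrt s$. The other index $j'$ then has $|\xi_{j'}-\nu|\ge72\sqrt s$. By (6), $|v_{j'}|\le1/18$ and thus $|v_j|\ge0.99$. By Bessel's inequality, the two eigenvectors cannot share the same index $j$. Since $\Delta>16\sqrt s$, the larger eigenvalue has index $1$. The squared overlap with a probe is at least $(0.99-1/18)^2/2>0.4$.

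#### Position of the Other Eigenvalues

Let $H'$ be the restriction of $H$ to the orthogonal complement of the block containing $x_t$. Assign a weight to every other block of the current or an earlier stage:

- its dimension, if it is not tame;
- $2$, if it is tame and current but violates the hypothesis of (a);
- $0$ otherwise.

Let $J$ be the total weight. By (5) and Markov's inequality, the hypothesis of (a) fails with probability at most $5/400$. Together with (4), this gives

$$\mathbb EJ\le3kd_*\cdot4d_*^{-4}+k/40\le k/4 .$$

Hence $J\le k-1$ with probability at least $3/4$.

Tame blocks of earlier stages have all eigenvalues at most $\ell+\omega$, and unused coordinates have eigenvalue $0$. So at most $J$ eigenvalues of $H'$ exceed $\theta+42\sigma$. By (a), at least $2(k-1)-J$ of them are at least $\theta-42\sigma$. On the event $J\le k-1$, we conclude that

$$\#\{j:\lambda_j(H')>\theta+42\sigma\}\ \le\ k-1\ \le\ \#\{j:\lambda_j(H')\ge\theta-42\sigma\}. \tag{7}$$

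From now on, $\xi_j$, $Z$, $\Delta$, $\mu_j$ and $u_j$ refer to the block containing $x_t$. Let $\mathcal G$ be the event that this block is tame, $\|Z\|\le3\sqrt s$, and $J\le k-1$. By (5), the condition on $Z$ has probability at least $2/3$. The variables $(\xi_1,\xi_2)$, $Z$ and $J$ are independent. Thus every event $\mathcal A$ determined by $(\xi_1,\xi_2)$ satisfies

$$\Pr(\mathcal A\cap\mathcal G)\ge\tfrac12\Pr(\mathcal A)-4d_*^{-4}. \tag{8}$$

On $\mathcal G\cap\{\Delta\ge80\sqrt s\}$, conclusion (b) shows that the eigenvalues of $C_{t-1}=H/2$ at $u_1$ and $u_2$ differ by at most $0.6\Delta$. Lemma C.1 then gives

$$D_t\ge\frac{0.16}{0.6\Delta+1}\ge\frac1{4\Delta},\qquad\text{provided }P_tu_1=u_1\text{ and }P_tu_2=0. \tag{9}$$

We will use the following form of the Berry–Esseen theorem (Shevtsova, 2010). If a sum of independent centered variables bounded by $1$ has variance $\tau^2$, its distribution function is uniformly within $1/\tau$ of that of $\mathcal N(0,\tau^2)$.

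#### Lower Bound for Arbitrary $k$

Let

$$\mathcal A=\{50\sigma\le\xi_1\le51\sigma,\ -51\sigma\le\xi_2\le-50\sigma\}.$$

By independence and Berry–Esseen, $\Pr(\mathcal A)\ge p_0$ for an absolute constant $p_0>0$, once $L_0$ is large enough. Increasing $L_0$ if necessary, (8) gives $\Pr(\mathcal A\cap\mathcal G)\ge p_0/4$.

On this event, $100\sigma\le\Delta\le102\sigma$. Since $\sqrt s<\sigma$, conclusion (b) gives $\mu_1>\theta+42\sigma$ and $\mu_2<\theta-42\sigma$. By (7), $\mu_1>\lambda_{k+1}(H)$ and $\mu_2<\lambda_k(H)$. Every leading projector therefore fixes $u_1$ and annihilates $u_2$. Now (9) and (5) yield

$$\mathbb ED_t\ge\frac{p_0}4\cdot\frac1{408\sigma}\ge\frac{p_0}{3264\sqrt{ds}} .$$

#### Lower Bound for $k=1$

On $\mathcal G$ we now have $J=0$, and there is no other current block. All eigenvalues of $H'$ are then at most $\ell+\omega<\mu_2$. If also $\Delta\ge80\sqrt s$, then $\mu_1>\mu_2$, so $P_t=u_1u_1^\top$ and (9) applies.

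Consider the scales $r=80\sqrt s\cdot2^j$ with integers $j\ge0$ and $r\le\sigma$. Since $\sigma/\sqrt s\ge\sqrt d\ge2^{L+1}$, there are at least $L/2$ of them when $L\ge12$. The events $\mathcal A_r=\{r\le\Delta<2r\}$ are disjoint.

The density of $\mathcal N(0,2\sigma^2)$ is at least $0.1/\sigma$ on $[0,2\sigma]$. Berry–Esseen therefore gives

$$\Pr(\mathcal A_r)\ge\frac{0.1r}\sigma-\frac2\sigma\ge\frac r{20\sigma}.$$

Moreover, $r/(80\sigma)\ge1/(2\sqrt d)\ge4d_*^{-4}$. By (8), $\Pr(\mathcal A_r\cap\mathcal G)\ge r/(80\sigma)$. On that event, $D_t\ge1/(8r)$. Summing over the scales,

$$\mathbb ED_t\ge\frac L2\cdot\frac1{640\sigma}\ge\frac L{2560\sqrt{ds}} .$$

This completes the proof. ∎

### C.3 Proof of Theorem 2.2

**Parts 1 and 2.** Take $L=\lfloor(\log_{16}N)/21\rfloor$, so that $d_*^{21}\le N$. Then $3kd_*\le n$ and $4kLd_*^{20}\le T$. Let $m$ be the largest multiple of $d_*^3$ with $4mkL\le T$. It satisfies $m\ge d_*^{20}$ and $m\ge T/(8kL)$.

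Use the sequence of Section 3.1 and pad it to length $T$ with arbitrary unit vectors. Every $D_t$ is nonnegative, so we may keep only the probe rounds in (1). Each stage has $kd^2s$ of them, and $d^2s/\sqrt{ds}=\sqrt m$. Proposition 3.1 gives

$$R_T\ge c_1Lk\sqrt m-\sqrt{kT}\ge\big(c_1\sqrt{L/8}-1\big)\sqrt{kT}.$$

For $k=1$, it gives

$$R_T\ge c_1L^2\sqrt m-\sqrt T\ge\big(c_1L^{3/2}/\sqrt8-1\big)\sqrt T .$$

Since $L$ is of order $\log N$, both claims follow for $N_0$ large enough.

**Part 3.** Let $L$ be the largest integer with $2\cdot16^L\le n$, so that $d_*>n/32$. Take any admissible $m$ and run only the first stage. It uses $2d_*$ coordinates, and the proof of Proposition 3.1 does not involve later stages.

Here $T=4m$ and $G_T=2m/d_*$, which grows without bound in $m$. By (1),

$$R_T\ge(c_1L-2)\sqrt m\ge\tfrac18(c_1L-2)\sqrt{nG_T}$$

for large $L$. Since $L$ is of order $\log n$, the claim follows. ∎

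### C.4 Proof of Theorem 2.3

#### Rounds with a Large $k$-th Eigenvalue

Let $P'$ be any rank-$k$ projector. Work in an ordered eigenbasis of $C_{t-1}$ whose first $k$ vectors span the range of $P_t$. Since $\sum_{j\le k}(1-P'_{jj})=\sum_{j>k}P'_{jj}$,

$$\langle P_t-P',C_{t-1}\rangle\ge\gamma_{t-1}\sum_{j\le k}(1-P'_{jj})=\frac{\gamma_{t-1}}2\|P_t-P'\|_F^2 .$$

Also $\langle P'-P_t,X_t\rangle\le\|P_t-P'\|_F$. As $D_t=\max_{P'}\langle P'-P_t,C_{t-1}+X_t\rangle$, it follows that

$$D_t\le\min\{1,1/\gamma_{t-1}\}\le\frac1T+\int_1^T\frac{\mathbf 1\{\gamma_{t-1}\le\eta\}}{\eta^2}\,d\eta .$$

For every $\Lambda>0$, Theorem 2.1 now gives

$$\mathbb E\big[D_{t+1}\mathbf 1\{\lambda_k(C_t)\ge\Lambda\}\big]\le\frac1T+\frac{8t\log T}{\Lambda^2}\,\mathbb E\Phi(W_t). \tag{10}$$

#### Rounds with a Small $k$-th Eigenvalue

Define $f$ by $f(0)=0$ and $f'(z)=\min\{1,(z-\Lambda)_+/\Lambda\}$. Set

$$U(A)=\sum_{j\le k}\big(\lambda_j(A)-f(\lambda_j(A))\big).$$

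On positive semidefinite matrices, $U$ is monotone and takes values in $[0,3k\Lambda/2]$.

Suppose $C=C_{t-1}$ has $\lambda_k(C)<\Lambda$. By interlacing, $\lambda_{k+1}(C+X_t)<\Lambda$. Thus $\Phi=U+\operatorname{tr}f$ at both $C$ and $C+X_t$. Moreover, $f'(C)\preceq P_t$.

The gradient of $\operatorname{tr}f$ is $A\mapsto f'(A)$. It is $1/\Lambda$-Lipschitz in Frobenius norm, because the scalar function $f'$ is $1/\Lambda$-Lipschitz. Hence

$$\operatorname{tr}f(C+X_t)-\operatorname{tr}f(C)\le\langle P_t,X_t\rangle+\frac1{2\Lambda}.$$

Using the monotonicity of $U$ for the remaining case, we have in every round

$$D_t\mathbf 1\{\lambda_k(C_{t-1})<\Lambda\}\le U(C_{t-1}+X_t)-U(C_{t-1})+\frac1{2\Lambda}.$$

The difference on the right has expectation $2\,\mathbb E[U(C_t)-U(C_{t-1})]$. After telescoping, these rounds contribute at most $3k\Lambda+T/(2\Lambda)$.

#### Combining the Bounds

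**Part 1.** By (1), (10) and the preceding step,

$$R_T\le3k\Lambda+\frac T{2\Lambda}+1+\frac{8T^2\sqrt{kT}\log T}{\Lambda^2}.$$

Choose $\Lambda=k^{-1/6}T^{5/6}\log^{1/3}T$. The first and last terms sum to $11(kT)^{5/6}\log^{1/3}T$. The other two sum to at most $2(kT)^{5/6}\log^{1/3}T$.

**Parts 2 and 3.** Let $k=1$ and $t\ge1$, and let $u$ be a top eigenvector of $S_t$. The variable $u^\top C_tu$ is a sum of independent terms in $[0,1]$ with total mean $G_t/2$. Chernoff's bound gives $\Pr(\lambda_1(C_t)<G_t/4)\le e^{-G_t/16}$. Applying (10) with $\Lambda=G_t/4$ yields

$$\m\mathbb ED_{t+1}\le\frac1T+e^{-G_t/16}+\frac{128\,t\log T}{G_t^2}\,\mathbb E\Phi(W_t). \tag{11}$$

For part 3, insert $G_t\ge\beta t$ and $\mathbb E\Phi(W_t)\le\sqrt t$ into (11). Summing over $t$ and using $D_1\le1$ gives

$$R_T\le2+16/\beta+256\,\beta^{-2}\sqrt T\log T .$$

Since $\beta\le1$, this is the claimed bound.

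For part 2, we use that fixed symmetric $p\times p$ matrices $A_i$ satisfy

$$\mathbb E\lambda_1\Big(\sum_i\epsilon_iA_i\Big)\le\Big(2\,\Big\|\sum_iA_i^2\Big\|\log p\Big)^{1/2}$$

(Tropp, 2015, Theorem 4.6.1). Restrict to the span of the instances, keeping one further direction if there is one. Since $\sum_{i\le t}X_i^2=S_t$, this gives $\mathbb E\Phi(W_t)\le\sqrt{2G_t\log(T+1)}$.

Put $\Gamma=T^{4/5}\log^{3/5}T$, and let $t_0\le T$ be the last time with $G_{t_0}\le\Gamma$. The identity preceding (1) gives

$$\sum_{t\le t_0}\mathbb ED_t\le\mathbb E\Phi(H_{t_0})\le2\Gamma .$$

Round $t_0+1$ contributes at most $1$. In all later rounds, (11) applies with $G_t>\Gamma$. Altogether,

$$R_T\le2\Gamma+2+Te^{-\Gamma/16}+\frac{128\,T^2\log T\sqrt{2\log(T+1)}}{\Gamma^{3/2}}=O(\Gamma).$$

This proves the theorem. ∎
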